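# The Optimal Dropout Noise of Sum-Preserving Private Gossip

Claude

*Autonomous unpublished manuscript*

## Abstract

Private gossip hides inputs behind noise that cancels in the sum, so a party that disconnects leaves some noise uncanceled. The IncA protocol of Sabater, Ben Mokhtar and Ramon limits this damage by spreading each input over $T$ iterations. We determine how much more iterations can help.

We consider protocols in which $n$ parties transfer value among themselves, with one partner per iteration and no recovery step. A constant fraction collude passively, $d$ drop out permanently, and a constant fraction are honest and stay online. Collusion and dropouts are independent of the public random schedule. For $\varepsilon\le 1/2$, $e^{-n^{1/16}}\le\delta\le\min\{\varepsilon^4,1/n\}$ and $C\ln(1/\delta)\le T\le n$, the optimal worst-case noise variance of the sum under $(\varepsilon,\delta)$-differential privacy is
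$$\Theta\Big(\frac1{\varepsilon^2}\Big(1+\frac{d\,\ln^2(1/\delta)}{T^2}\Big)\Big).$$
The lower bound allows adaptive and nonlinear transfers. The upper bound keeps IncA's update rule, but uses non-Gaussian noise and sends the same shares to the same neighbors many times. With freshly sampled neighbors and at most $n^{0.9}$ messages sent per party, no fixed noise distribution makes the dropout term decay faster than $d/T$.

## 1 Introduction

Averaging is the basic step of decentralized learning. Under differential privacy (DP), a trusted curator can release a sum of $n$ values in $[0,1]$ with noise variance $O(1/\varepsilon^2)$. If each party protects its own value, the variance is $n$ times larger. Protocols with canceling noise close this gap without a curator [18, 19, 21], provided that everyone stays online.

One response to dropouts is to repair the sum afterwards, by secret sharing or by rolling back noise [3, 5, 18]. IncA [19] is designed for settings where recovery is too costly. It injects inputs gradually, so that little is lost when a party leaves. Its experiments show that the error falls as the number $T$ of iterations grows, and explicit bounds on its canceling noise are left open.

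We ask for the best rate that any protocol of this kind can reach. The answer is quadratic in $1/T$, and reaching it requires a different choice of neighbors. The analysis in [19] favors changing neighbors as often as possible. However, each new neighbor may give the colluders a new noisy sample of an input, whereas a repeated share tells them nothing new.

### 1.1 Contributions

Write $\lambda=\ln(1/\delta)$. All results concern passive collusion and permanent dropouts, both independent of the schedule, in the parameter range (1) below.

1. We construct a private protocol, Replay, that follows IncA's update rule with one partner per iteration. For $C\lambda\le T\le n$, its noise variance under any pattern of $d$ dropouts is $O(\varepsilon^{-2}(1+d\lambda^2/T^2))$ (Theorems 2 and 3).
2. We prove a matching lower bound for all sum-preserving protocols with one partner per iteration (Theorem 5). For IncA's update rule, the exponent of $T$ stays optimal on arbitrarily dense graphs (Theorem 6).
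3. On the random $k$-out graphs used in [19], with $kT\le n^{0.9}$, every private choice of a fixed noise distribution has variance $\Omega(\varepsilon^{-2}(1+d/T))$ (Proposition 7).

The results are asymptotic. Our constants are large, and we claim no gain at the network sizes tested in [19].

### 1.2 Structure of the Paper

Section 2 gives the model and Section 3 the protocol. Section 4 treats privacy, and Section 5 gives upper and lower bounds on the error. Sections 6 and 7 discuss related work and open questions. All proofs are in Appendix A.

## 2 Preliminaries

Fix constants $\rho,\gamma>0$ with $\alpha=1-\rho-\gamma>0$. The letters $c,C$ and all asymptotic notation stand for positive constants that depend only on $\rho$ and $\gamma$. Throughout, $n$ is sufficiently large and
$$0<\varepsilon\le \tfrac12,\qquad \delta\le\min\{\varepsilon^4,1/n\},\qquad \lambda\le n^{1/16},\qquad d\le\gamma n. \tag{1}$$

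### 2.1 Communication Model and Failures

Party $i\in[n]$ holds $x_i\in[0,1]$. A *dropout pattern* is a chain $[n]=O_0\supseteq O_1\supseteq\dots\supseteq O_{T+1}$. The parties of $O_t$ take part in iteration $t$, and those of $O_{T+1}$ publish their final values. The number of dropouts is $d=n-|O_{T+1}|$.

A public random *schedule* $\omega$, independent of inputs and dropouts, specifies a graph for each iteration. A protocol has *degree* $k$ if no party ever has more than $k$ neighbors in one iteration.

**Definition (Sum-preserving protocol).** Party $i$ starts with a *balance* $v_{i,0}=x_i+\eta_i^\star$. Given $\omega$, the $\eta_i^\star$ are independent and their laws do not depend on $x$. In iteration $t$, each online party sets
$$v_{i,t}=v_{i,t-1}+\sum_j f_{ij,t},$$
where $j$ ranges over its online neighbors. The *transfer* $f_{ij,t}=-f_{ji,t}$ is known to both $i$ and $j$. The parties of $O_{T+1}$ publish their balances, and the output is $A=\sum_{i\in O_{T+1}}v_{i,T}$.

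Transfers may be arbitrary randomized functions of the execution so far, and may use auxiliary messages between any parties. We assume finite second moments.

**Definition (Gossip protocol).** The schedule specifies nonnegative column-stochastic matrices $W_1,\dots,W_T$. Each party independently draws terms $z_{i,0},\dots,z_{i,T}$ that sum to $x_i+\eta_i^\star$. It sends its *state* $y_i$ to its out-neighbors, and the states evolve by
$$y^{(0)}=z_0,\qquad y^{(t)}=W_t\,y^{(t-1)}+z_t. \tag{2}$$
Offline parties do nothing, and weight addressed to an offline party stays with the sender.

This is Algorithm 2 of [19], except that the noise may be non-Gaussian and its law may depend on the party and on $\omega$. Every gossip protocol is sum-preserving, with
$$v_{i,t}=y_i^{(t)}+\sum_{s>t}z_{i,s},\qquad f_{ij,t}=W_{t;ij}\,y_j^{(t-1)}-W_{t;ji}\,y_i^{(t-1)}.$$

### 2.2 Threat Model

We use the Collusion DP model of [19]. The *view* of a coalition $Q$ consists of $\omega$, the dropout pattern, the published balances, and everything its members hold, send or receive.

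A protocol is *private* if the following holds for every $Q$ with $|Q|\le\rho n$ and every pattern with at most $\gamma n$ dropouts. For all $x,x'$ that differ at one party outside $Q$, and all events $E$,
$$\Pr\nolimits_x(\text{view}\in E)\le e^\varepsilon\Pr\nolimits_{x'}(\text{view}\in E)+\delta.$$
The probability is over both the schedule and the noise.

### 2.3 Problem Statement

We seek private protocols that minimize the *noise variance*
$$V_d=\sup_{x,\,O}\ \mathbb E_\omega \operatorname{Var}(A\mid\omega),$$
where $O$ ranges over patterns with $d$ dropouts. This quantity lower-bounds the worst-case mean squared error (MSE) of $A$ for any target determined by $x$, $O$ and $\omega$. It excludes the error from missing inputs, which Corollary 4 adds back.

## 3 Protocol

Replay runs a short protocol $R$ times, each time on $x/R$ and with the same shares. Shares of size $O(1/(\varepsilon R))$ suffice, so one dropout should cost variance $O(1/(\varepsilon R)^2)$.

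Plain repetition is not private. If party $i$ leaves, the adversary can subtract a later run from an earlier one and isolate $x_i$. But as a function of the run index, the contribution of $x_i$ is a step function, and noise indexed by dyadic intervals hides all step functions at a polylogarithmic cost. To remove that cost, only a random $1/\mathrm{poly}(\lambda)$ fraction of the parties, the *hubs*, add this noise.

### 3.1 Schedule

Set
$$p=\tfrac12(\alpha/3)^7,\qquad L=\lceil 20\lambda/p\rceil,\qquad m=2\lceil n/(4L^6)\rceil,\qquad N=2mL^6.$$
Assume $18L\le T\le n$. Let $R$ be the largest power of two with $18LR\le T$, and let $K=1+\log_2R$. Then
$$n\le N\le 2n,\qquad K\le L\le m,\qquad R\ge T/(36L),\qquad e^{-pL/2}\le n^{-10}.$$

**Positions.** There are $N$ positions $(b,g,a)\in\{0,1\}\times\mathbb Z_m\times[L]^6$, and we call $b$ the *side*.

- A position is a *hub* if $a=(1,\dots,1)$.
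- The *route* of a position consists of the positions obtained by resetting the first $h$ coordinates of $a$ to $1$, for $h=0,\dots,6$. It ends at a hub.
- For $\ell\in[L]$, the $\ell$-th *relay* of $(b,g,a)$ is $(1-b,g+\ell,a)$.

**Public randomness.** The parties are placed uniformly at random in distinct positions, and empty positions count as offline. We also draw independent uniform perfect matchings $M_1,\dots,M_L$ of $\mathbb Z_m$, and the matchings of the Mix phase below.

### 3.2 Noise

Let $\Gamma^\pm(\kappa,\theta)$ be the law of $G^+-G^-$, where $G^+$ and $G^-$ are independent gamma variables with shape $\kappa$ and scale $\theta$. We call these the *plus* and *minus* components. The variance is $2\kappa\theta^2$, and $\kappa=1$ gives the Laplace law.

Let $I$ range over the dyadic intervals of $[R]$, and $\ell$ over $[L]$. The following variables are drawn once, independently, by each party $i$ and each hub $j$:
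$$\xi_{i,\ell}\sim\Gamma^\pm\Big(\frac1{pL},\frac{3}{\varepsilon R}\Big),\qquad \eta_{j,\ell,I}\sim\Gamma^\pm\Big(1,\frac{6KL}{\varepsilon R}\Big),\qquad \zeta_{j,I}\sim\Gamma^\pm\Big(\frac1{pm},\theta_I\Big),$$
where $\theta_I=\frac{40}{\varepsilon R}(R/|I|)^{1/4}$. For $r\in[R]$, put
$$\bar\xi_i=\frac1L\sum_\ell\xi_{i,\ell},\qquad \eta_{j,\ell}(r)=\sum_{I\ni r}\eta_{j,\ell,I},\qquad \zeta_j(r)=\sum_{I\ni r}\zeta_{j,I}.$$

### 3.3 Algorithm

To *hand over* a state means to send it with weight $1$.

> **Algorithm 1 (Replay).** All states start at $0$. For $r=1,\dots,R$ and $b=0,1$, run the following *epoch* of $9L$ iterations.
>
> 1. **Share.** For $\ell=1,\dots,L$: each party $i$ on side $b$ adds $x_i/(RL)+\xi_{i,\ell}-\bar\xi_i$ to its state and hands the state to its $\ell$-th relay.
> 2. **Collect.** For $h=1,\dots,6$ and $\ell=1,\dots,L$: each party on side $1-b$ with $a_1=\dots=a_{h-1}=1$ and $a_h=\ell\ne1$ hands its state to the next position on its route.
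> 3. **Swap.** For $\ell=1,\dots,L$: each hub $j$ on side $1-b$ adds $\eta_{j,\ell}(r)$, exchanges states with its partner in $M_\ell$, and subtracts $\eta_{j,\ell}(r)$. After the last step it adds $\zeta_j(r)$.
> 4. **Mix.** Repeat $L$ times: take a fresh uniform perfect matching of all $N$ positions, and let matched online parties average their states.
>
> Any remaining iterations are idle.

This is a gossip protocol of degree $1$, where $z_{i,t}$ is everything that party $i$ adds between exchanges $t$ and $t+1$. We have $\eta_j^\star=\sum_r\zeta_j(r)$ for hubs and $\eta_i^\star=0$ for other parties.

By linearity, $\mathbb E[A\mid\omega]=\sum_iw_ix_i$ for some weights $w_i\in[0,1]$. As in [19], the parties can track the total weight $w=\sum_iw_i$, which does not depend on the inputs. The estimate $\hat x$ of the mean $\bar x$ is $A/w$ clipped to $[0,1]$, or $0$ if $w=0$.

## 4 Privacy Analysis

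Fix a coalition of at most $\rho n$ parties and a pattern with at most $\gamma n$ dropouts. A position is *good* if its party is honest and belongs to $O_{T+1}$. A route is good if all its positions are. A schedule is *good* if:

- **(G1)** every party has at least $pL$ relays whose routes are good;
- **(G2)** each side has at least $pm$ good hubs;
- **(G3)** any two good hubs on one side are joined by a walk through good hubs which, at each step $\ell=1,\dots,L$, either stays put or follows $M_\ell$.

**Lemma 1.** *The schedule is good with probability at least $1-\delta$.*

**Theorem 2.** *Conditionally on any good schedule, the view of the coalition in Replay is $(\varepsilon,0)$-DP. Hence Replay is private.*

The proofs are in Appendices A.2 and A.3. The guarantee covers honest parties that drop out, including those that leave in the middle of an epoch.

## 5 Accuracy under Dropouts

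### 5.1 Upper Bound

**Theorem 3.** *Assume (1) and $18L\le T\le n$. Then Replay satisfies*
$$V_d\le\frac{C}{\varepsilon^2}\Big(1+\frac{d\lambda^2}{T^2}\Big).$$

The protocol does not need to know $d$. The difficulty is that reused noise correlates the losses in different epochs. In Appendix A.4 we handle this by showing that, under the random placement, the average online balance is a martingale.

**Corollary 4.** *In the setting of Theorem 3, take any pattern with $d$ dropouts and relabel its parties uniformly at random. Then, for every $x$,*
$$\mathbb E(\hat x-\bar x)^2\le\frac{C}{n^2}\Big(\frac1{\varepsilon^2}+\frac{d\lambda^2}{\varepsilon^2T^2}+d\Big).$$

The last term comes from missing inputs. It is unavoidable, even without privacy, when $d$ parties leave before the first iteration. The dropout noise falls to that level after $O(\lambda/\varepsilon)$ iterations.

### 5.2 Lower Bounds

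The next three results assume (1) and are proved in Appendices A.5 to A.8. They use privacy only in the execution without dropouts. They already hold on average when a uniformly random set of $d$ parties leaves at one uniformly random time.

Let $s=\lfloor\lambda/(4\ln(2/\rho))\rfloor$.

**Theorem 5.** *Every private sum-preserving protocol of degree $k\le s$ satisfies*
$$V_d\ge\frac{c}{\varepsilon^2}\Big(1+d\min\Big\{1,\frac{\lambda^2}{k^2T^2}\Big\}\Big).$$

For $k=1$ this matches Theorem 3 in all of $\varepsilon$, $\delta$, $d$ and $T$. Within the update rule (2), denser graphs can save at most the factor $\lambda^2$.

**Theorem 6.** *Every private gossip protocol, of any degree, satisfies $V_d\ge c\,\varepsilon^{-2}(1+d/T^2)$.*

### 5.3 Comparison with IncA

In the experiments of [19], each party picks $k$ fresh random out-neighbors in every iteration, with weights $1/(k+1)$.

**Proposition 7.** *Consider a private gossip protocol on this schedule, with $kT\le n^{0.9}$. If the law of the terms $z_{i,t}$ does not depend on the sampled graphs, then $V_d\ge c\,\varepsilon^{-2}(1+d/T)$.*

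**Discussion.** In this range, Replay reduces the dropout term by a factor $\Omega(T/\lambda^2)$, however IncA's noise is tuned. Two consequences follow.

- When $d=\Theta(n)$, the curator's variance $O(1/\varepsilon^2)$ takes $\Theta(\lambda\sqrt n)$ iterations at degree $1$. Fresh neighbors do not reach it anywhere in the range of Proposition 7.
- Suppose longer runs suffer proportionally more dropouts, so that $d=qT\le\gamma n$. With fresh neighbors the dropout term stays at $\Omega(q/\varepsilon^2)$. In Replay it is $O(q\lambda^2/(\varepsilon^2T))$.

## 6 Related Work

**Canceling noise.** Gossip with noise that is later withdrawn appears in [12, 15]. GOPA [18] and CorDP-DME [21] correlate Gaussian noise across parties, and [21] proves a converse for one-round Gaussian schemes. Pathegama et al. [17] approach the central cost under pure DP, given jointly sampled noise and no dropouts.

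The closest work is IncA [19], from which we take the update rule, incremental injection and the threat model. Proving privacy by moving a change of input along hidden edges follows [18, 19]. Real-valued additive shares with DP guarantees were studied by Talwar [20].

**Recovery.** Secure aggregation removes the masks of departed parties, either with a server [3, 5] or over broadcast channels [14]. Chan, Shi and Song [8] tolerate failures through redundant aggregates over a tree of users. These protocols, and GOPA with rollback, are not sum-preserving. Our lower bounds do not apply to them, and secure aggregation reaches the central order of error in a constant number of rounds.

**Techniques.** Dyadic noise comes from continual counting [7, 11], and geometric budgets across levels appear in [10]. Temporal correlations in decentralized learning are studied in [4]. Here the unknown step is a dropout time. Splitting Laplace noise into gamma differences is standard [1].

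Theorem 5 follows the pattern of Cleve's bound for coin tossing [9]: a quantity that must change overall must change noticeably in some short period. The improvement in standard deviation from $T^{-1/2}$ to $T^{-1}$ parallels that of Moran, Naor and Segev [16], although the constructions differ. Corrupting all the partners of a party is an argument of Beimel, Nissim and Omri [2], which we apply to short windows of iterations.

## 7 Conclusion and Future Work

In the range (1), with $C\lambda\le T\le n$ and one partner per iteration, the optimal noise cost of a dropout in a sum-preserving protocol is $\Theta(\lambda^2/(\varepsilon T)^2)$.

Replay relies on links that stay hidden throughout the execution, so we claim nothing for the Eavesdrop DP model of [19]. We also do not treat temporary dropouts, or adversaries that choose their targets after seeing the schedule. These extensions, and a version with practical constants, remain open.

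## A Proofs

### A.1 Preliminary Lemmas

We use Hoeffding's comparison [13, Theorem 4]: the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. The usual exponential bounds therefore hold for sampling without replacement.

For a vector $y$ and a set $U$, let $\Psi_U(y)=\sum_{j\in U}(y_j-\bar y_U)^2$, where $\bar y_U$ is the mean over $U$. The next lemma is the standard gossip contraction (compare [6]).

**Lemma 8.** *Let $U_1\supseteq\dots\supseteq U_L$ be fixed subsets of a set of even size $M$, each of size at least $pM$. In step $\ell$, draw an independent uniform perfect matching and average the matched pairs that lie inside $U_\ell$. If this takes $y$ to $y'$, then $\mathbb E\,\Psi_{U_L}(y')\le e^{-pL/2}\,\Psi_{U_1}(y)$.*

*Proof.* Averaging $j,j'\in U$ lowers $\Psi_U$ by $(y_j-y_{j'})^2/2$. Each pair is matched with probability $1/(M-1)$, and the sum of $(y_j-y_{j'})^2$ over pairs in $U$ is $|U|\Psi_U$. One step therefore multiplies the expectation by at most $1-p/2$. Passing to a subset of $U$ cannot increase $\Psi$. ∎

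Say that a map $\Theta$ *costs* $a$ for a random vector $X$ if $\mathbb EF(\Theta(X))\le e^a\,\mathbb EF(X)$ for all measurable $F\ge0$. Translating independent Laplace variables of scale $\theta$ by a vector $u$ costs $\|u\|_1/\theta$.

**Lemma 9.** *Let $G$ be a vector of independent gamma variables with scale $\theta$ and total shape $\kappa\ge1$, and let $S$ be their sum. For $u\ge0$, the map $G\mapsto G+uG/S$ costs $u/\theta$.*

*Proof.* The vector $G/S$ is independent of $S$. The map fixes $G/S$ and adds $u$ to $S$. The density $f(t)\propto t^{\kappa-1}e^{-t/\theta}$ of $S$ satisfies $f(t-u)\le e^{u/\theta}f(t)$, because $\kappa\ge1$. ∎

### A.2 Proof of Lemma 1

At least $\alpha n$ parties are honest and belong to $O_{T+1}$.

*(G1).* Fix a party and its position. The routes of its $L$ relays have distinct values of $g$, so they are disjoint. Reveal their occupants one at a time. Each position is good with conditional probability at least $(\alpha n-7L-1)/N\ge\alpha/3$. Each route is thus good with conditional probability at least $2p$. By the Chernoff bound, fewer than $pL$ are good with probability at most $e^{-pL/4}$.

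*(G2).* The number of good hubs on a side is hypergeometric with mean at least $\alpha m/2\ge2pm$. It is below $pm$ with probability at most $e^{-pm/4}\le e^{-pL/4}$.

*(G3).* Fix a placement satisfying (G2) and a good hub $j$. Apply Lemma 8 to the matchings $M_\ell$, with every $U_\ell$ equal to the good hubs on the side of $j$, starting from the indicator vector of $j$. A good hub that no permitted walk reaches ends with value $0$, which forces $\Psi\ge m^{-2}$. By Markov's inequality this has probability at most $m^2e^{-pL/2}$.

The total failure probability is at most $(n+2+2m^3)e^{-pL/4}\le n^4\delta^5\le\delta$. ∎

### A.3 Proof of Theorem 2

Fix a good schedule and an honest party $i$. Let $x'$ be $x$ with $x_i$ increased by $\Delta\in[0,1]$. The case $\Delta<0$ is identical after exchanging plus and minus components and reversing all signs.

We build a map $\Theta$ on the honest parties' noise such that $(x,\text{noise})$ and $(x',\Theta(\text{noise}))$ give the same view. Below, a *difference* is a value in the second execution minus the same value in the first. All hubs mentioned are on the side opposite to $i$.

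**Step 1: shares.** Apply Lemma 9 with $u=\Delta/R$ to the plus components of those $\xi_{i,\ell}$ whose relay has a good route. By (G1) their total shape is at least $1$, so this costs at most $\varepsilon/3$.

Let $\beta_\ell\ge0$ be the resulting increase in $\xi_{i,\ell}$. Since $\bar\xi_i$ increases by $\Delta/(RL)$, the difference in the $\ell$-th share is exactly $\beta_\ell$. It is zero unless the $\ell$-th route is good.

Suppose all online states have zero difference at the start of an epoch in which $i$ shares. Each $\beta_\ell$ that $i$ sends then travels along a good route to a good hub. During Share and Collect, only messages between honest parties have a nonzero difference. Any difference left in $i$'s state when it drops out is never sent or published.

Suppose $i$ completes $r_0$ Share phases. Partition $[r_0]$ into dyadic intervals of distinct lengths, and add $\{r_0+1\}$ if $r_0<R$. Call this family $\mathcal J$. Its intervals are disjoint, and at most two have any given length.

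For $I\in\mathcal J$, the vector of differences at the hubs after Collect is the same for all $r\in I$. Call it $\beta^I$. It is nonnegative, is supported on good hubs, and has total $u_I\le1/R$. For later $r$, party $i$ sends nothing.

**Step 2: absorption.** For each $I\in\mathcal J$, apply Lemma 9 with $u=u_I$ to the minus components of the $\zeta_{j,I}$ at the good hubs. This is allowed by (G2). It lowers $\zeta_{j,I}$ by amounts $\chi_j^I\ge0$ with total $u_I$. The cost is at most
$$\sum_{I\in\mathcal J}\frac1{R\theta_I}\le\frac{2\varepsilon}{40}\sum_{h\ge0}2^{-h/4}<\frac\varepsilon3.$$

**Step 3: transport.** Fix $I$ with $u_I>0$. For each pair of good hubs $j,j'$, move a *piece* of size $\beta^I_j\chi^I_{j'}/u_I$ from $j$ to $j'$ along a walk given by (G3). Let $e_{j,\ell}$ be the total size of the pieces that stay at $j$ during step $\ell$. Lower $\eta_{j,\ell,I}$ by $e_{j,\ell}$.

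We claim that, for $r\in I$, the difference at each hub before Swap step $\ell$ equals the total size of the pieces located there. This holds for $\ell=1$. In step $\ell$, the difference in the message of $j$ is the total size of the pieces that leave $j$. It is zero unless both $j$ and its partner are good. Subtracting $\eta_{j,\ell}(r)$ after the exchange restores the pieces that stayed, which proves the claim for the next step.

After step $L$ the differences are $\chi^I$, and adding $\zeta_j(r)$ cancels them. All differences are therefore zero during Mix and at the start of the next epoch.

Since $\sum_{j,\ell}e_{j,\ell}\le L/R$ and $|\mathcal J|\le2K$, Step 3 costs at most
$$\frac{2KL}{R}\cdot\frac{\varepsilon R}{6KL}=\frac\varepsilon3.$$

**Conclusion.** Epochs in which $i$'s side does not share are unaffected. By induction over the epochs, the two views coincide.

The three steps modify independent blocks of variables, and the parameters of each step depend only on earlier blocks. Integrating out the blocks in reverse order shows that $\Theta$ costs at most $\varepsilon$. Taking $F$ to be the indicator that the view under $x'$ lies in $E$ gives $(\varepsilon,0)$-DP. Lemma 1 then gives privacy. ∎

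### A.4 Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3.** Write $A=\sum_iw_ix_i+A_\zeta+A_0$, where $A_\zeta$ comes from $\zeta$ and $A_0$ from $\xi$ and $\eta$. Given $\omega$, these two terms are independent and centered.

*The term $A_\zeta$.* Each injected quantity enters $A$ with a coefficient in $[0,1]$. Hence, for every schedule,
$$\operatorname{Var}(A_\zeta\mid\omega)\le 2m\sum_I|I|^2\,\frac{2\theta_I^2}{pm}\le\frac{C}{\varepsilon^2}\sum_{h\ge0}2^{-h/2}=O(\varepsilon^{-2}).$$

*A martingale.* To bound $A_0$, run the protocol with $x=0$ and $\zeta=0$. Attach the noise to positions, and regard each $O_t$ as a set of positions. Put $n_t=|O_t|$ and $d_t=n_{t-1}-n_t$. Because the placement is uniform, $O_t$ is a uniform $n_t$-subset of $O_{t-1}$, given the noise, the matchings and $O_0,\dots,O_{t-1}$.

Let $v_t$ be the vector of balances on $O_t$ and $\mu_t$ its mean, and put $\mu_{T+1}=A_0/(n-d)$. Transfers preserve the sum over online parties, so $\mu_t$ is also the mean of $v_{t-1}$ over $O_t$. Thus $(\mu_t)$ is a martingale with $\mu_0=0$. The variance formula for sampling without replacement gives
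$$\mathbb E\mu_t^2\le\mathbb E\mu_{t-1}^2+\frac{d_t\,\mathbb E\|v_{t-1}\|_2^2}{n_t\,n_{t-1}(n_{t-1}-1)}. \tag{3}$$

*The size of the balances.* We show that
$$\mathbb E\|v_t\|_2^2\le C\Big(\frac{n}{\varepsilon^2R^2}+n^2\,\mathbb E\mu_t^2\Big). \tag{4}$$
Let $t_0\le t$ be the latest epoch boundary. Each party's injections sum to zero within every epoch. Therefore $v_{t_0}$ is the vector of states at the end of the preceding Mix phase, or zero if $t_0=0$. By linearity,
$$v_t=\Phi v_{t_0}+\sum_\nu\nu\,c_\nu.$$
Here $\Phi$ is nonnegative with column sums at most $1$, and $\nu$ ranges over the variables $\xi_{i,\ell}$ and $\eta_{j,\ell}(r)$ of the current epoch. The vectors $c_\nu$ are determined by the schedule.

Each $\nu$ is injected with coefficients whose absolute values sum to at most $2$, so $\|c_\nu\|_2\le\|c_\nu\|_1\le2$. The variables $\nu$ are independent and centered. Hence
$$\mathbb E\Big\|\sum_\nu\nu\,c_\nu\Big\|_2^2\le4\sum_\nu\operatorname{Var}\nu\le\frac{C(N+mK^3L^3)}{\varepsilon^2R^2}\le\frac{Cn}{\varepsilon^2R^2}.$$
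The last step uses $mK^3L^3\le mL^6\le n$, which is the reason for having few hubs.

For the other term,
$$\|\Phi v_{t_0}\|_2^2\le\|v_{t_0}\|_1^2\le2n^2\mu_{t_0}^2+2n\,\Psi_{O_{t_0}}(v_{t_0}).$$
The whole execution has at most $2n^2$ injections, each with second moment $O(n/(\varepsilon R)^2)$. So $\mathbb E\Psi=O(n^5/(\varepsilon R)^2)$ before the Mix phase, and Lemma 8 multiplies this bound by $n^{-10}$. Since $\mathbb E\mu_{t_0}^2\le\mathbb E\mu_t^2$, inequality (4) follows from $\|a+b\|_2^2\le2\|a\|_2^2+2\|b\|_2^2$.

*Solving the recursion.* By (3), (4) and $n_t\ge(1-\gamma)n$,
$$\mathbb E\mu_t^2\le\Big(1+\frac{Cd_t}{n}\Big)\mathbb E\mu_{t-1}^2+\frac{Cd_t}{n^2\varepsilon^2R^2}.$$
Since $\sum_td_t=d\le n$, we get $\mathbb EA_0^2\le n^2\,\mathbb E\mu_{T+1}^2=O(d/(\varepsilon R)^2)$. Finally, $R\ge T/(36L)$ and $L=O(\lambda)$. ∎

**Proof of Corollary 4.** The weight $w$ is the output of the noiseless execution with all inputs equal to $1$. In that execution $\mu_t$ is again a martingale, now with $\mu_0=1$. Hence $\mathbb Ew=n-d$.

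We first show that $w$ is rarely small. By Lemma 8 and Markov's inequality, with probability at least $1-n^{-7}$ the states satisfy $\Psi\le1$ after every Mix phase, and so each is $O(1)$. On this event, states are $O(L)$ during Share and $O(L^7)$ during Collect. Swap and Mix do not increase the maximum. All balances then lie in $[0,B]$ for some $B=O(L^7)$.

Stop the martingale when a balance first exceeds $B$. Its $t$-th increment is $-1/n_t$ times a centered sum of $d_t$ balances sampled without replacement. Multiplying Hoeffding's bounds on the conditional moment generating functions gives, for $d\ge1$,
$$\Pr\Big(w<\frac{n-d}2\Big)\le n^{-7}+\exp\Big(-\frac{(n-d)^2}{2dB^2}\Big)=O(n^{-7}),$$
because $B^2=O(n^{7/8})$. If $d=0$ then $w=n$.

Outside this event, $|\hat x-\bar x|\le2|A-w\bar x|/(n-d)$. Put $a_i=1-w_i\in[0,1]$, so that
$$A-w\bar x=A_\zeta+A_0-\sum_ia_i(x_i-\bar x).$$
Under the random relabeling the $a_i$ are exchangeable, with mean $d/n$. Therefore
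$$\mathbb E\Big(\sum_ia_i(x_i-\bar x)\Big)^2=(\mathbb Ea_1^2-\mathbb Ea_1a_2)\sum_i(x_i-\bar x)^2\le d/4.$$
Theorem 3 bounds the remaining terms. ∎

### A.5 Lemmas for the Lower Bounds

From now on, all variables refer to the execution without dropouts, and variances are conditional on $(x,\omega)$. Take $x$ uniform in $\{0,1\}^n$ and $i$ uniform in $[n]$. Let $x'$ be $x$ with bit $i$ flipped. For a statistic $Y$, define
$$\partial Y=\mathbb E_{x'}[Y\mid\omega]-\mathbb E_x[Y\mid\omega],\qquad \sigma(Y)=\operatorname{sd}_x(Y\mid\omega)+\operatorname{sd}_{x'}(Y\mid\omega).$$
Then $\sigma$ is a seminorm and $|\partial v_{i,0}|=1$. Put
$$S_t^2=\frac1n\sum_j\mathbb E\operatorname{Var}(v_{j,t}).$$
Since $x'$ is also uniform, $\mathbb E\,\sigma(v_{i,t})\le2S_t$.

For a coalition $Q\not\ni i$, let $q$ and $q'$ be the densities of its view given $\omega$, under $x$ and $x'$. Set
$$D(\omega,Q)=\int r,\qquad\text{where } r=(q-e^\varepsilon q')_++(q'-e^\varepsilon q)_+.$$
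Privacy gives $\mathbb E_\omega D(\omega,Q)\le2\delta$ whenever $|Q|\le\rho n$. By data processing, $D$ is nondecreasing in $Q$.

**Lemma 10.** *Fix $x$ and $i$.*

*(a) If $D(\omega,Q)\le\varepsilon^2$, then every function $Y$ of the view of $Q$ satisfies $|\partial Y|\le3\varepsilon\,\sigma(Y)$.*

*(b) Call $\omega$ safe if $D(\omega,Q)\le\varepsilon^2$ for all $Q\not\ni i$ with $|Q|\le s$. Then $\omega$ is safe with probability at least $1/2$.*

*Proof.* (a) We have
$$(q-q')-\tanh(\varepsilon/2)(q+q')=\frac{2(q-e^\varepsilon q')}{1+e^\varepsilon},$$
and symmetrically for $q'-q$. Hence $|q-q'|\le\frac\varepsilon2(q+q')+r$. Since $r\le q+q'$,
$$\int\frac{(q-q')^2}{q+q'}\le\varepsilon^2+2D\le3\varepsilon^2.$$
Center $Y$ at the midpoint of its two means. Cauchy–Schwarz gives
$$(\partial Y)^2\le3\varepsilon^2\big(\sigma(Y)^2+(\partial Y)^2/2\big).$$
The claim follows because $\varepsilon\le1/2$.

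(b) Let $Q'$ be a uniform $\lfloor\rho n\rfloor$-subset of $[n]\setminus\{i\}$. As $s\le\rho n/2$, it contains any given set of at most $s$ parties other than $i$ with probability at least $(\rho/2)^s\ge\delta^{1/4}$. By monotonicity,
$$2\delta\ge\mathbb ED(\omega,Q')\ge\varepsilon^2\delta^{1/4}\Pr(\omega\text{ is not safe}).$$
Since $\varepsilon^2\ge\delta^{1/2}$, the last probability is at most $2\delta^{1/4}\le1/2$. ∎

**Lemma 11.** *Every private sum-preserving protocol satisfies*
$$V_d\ge c\Big(\frac1{\varepsilon^2}+nS_0^2+\frac d{T+1}\sum_{t=0}^TS_t^2\Big).$$

*Proof.* Let a uniform $d$-set $Z$ leave between times $t$ and $t+1$. Later transfers preserve the sum over the survivors, so the output is $\sum_{j\notin Z}v_{j,t}$. Averaged over $Z$, its variance is
$$\frac{(n-d)(n-d-1)}{n(n-1)}\operatorname{Var}\Big(\sum_jv_{j,t}\Big)+\frac{d(n-d)}{n(n-1)}\sum_j\operatorname{Var}(v_{j,t}).$$
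The sum $Y=\sum_jv_{j,t}=\sum_j(x_j+\eta_j^\star)$ has expected variance $nS_0^2$. Averaging over $t\in\{0,\dots,T\}$, $x$ and $\omega$ gives the last two terms.

Moreover, $Y$ is public and $|\partial Y|=1$. Lemma 10 therefore gives $nS_0^2\ge1/(72\varepsilon^2)$, which yields the first term. ∎

### A.6 Proof of Theorem 5

Let $\tau=\min\{T,\lfloor s/k\rfloor\}$. For an offset $o\in\{0,\dots,\tau-1\}$, let $t_0<\dots<t_h$ be the times in $[0,T-1]$ congruent to $o$ modulo $\tau$. Then
$$v_{i,0}=(v_{i,0}-v_{i,t_0})+\sum_{a<h}(v_{i,t_a}-v_{i,t_{a+1}})+v_{i,t_h}.$$
Each difference is determined by the transfers of $i$ during at most $\tau$ iterations. The last term is determined by such transfers and the published value $v_{i,T}$. Every term is therefore a function of the view of at most $k\tau\le s$ parties other than $i$.

For safe $\omega$, apply Lemma 10(a) to each term:
$$1\le3\varepsilon\Big(\sigma(v_{i,0})+2\sum_{a\le h}\sigma(v_{i,t_a})\Big).$$
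Averaging over $o$, $x$, $i$ and $\omega$, and using Lemma 10(b), we obtain
$$\frac12\le6\varepsilon\Big(S_0+\frac2\tau\sum_{t<T}S_t\Big).$$

If $S_0\ge1/(24\varepsilon)$, then Lemma 11 gives $V_d\ge cn/\varepsilon^2$, which suffices. Otherwise $\sum_tS_t\ge\tau/(48\varepsilon)$, and Cauchy–Schwarz gives
$$\frac1{T+1}\sum_tS_t^2\ge\Big(\frac{\tau}{48\,\varepsilon\,(T+1)}\Big)^2.$$
Since $\tau\ge c\min\{T,\lambda/k\}$, Lemma 11 completes the proof. ∎

### A.7 Proof of Theorem 6

Fix $t$. Put $a_j=1-W_{t;jj}$ and $u=v_{t-1}-y^{(t-1)}$. The coordinate $u_j$ is what party $j$ has yet to inject, so the coordinates of $u$ are independent. From $v_t=v_{t-1}+(W_t-I)y^{(t-1)}$ we get
$$(I-W_t)u=v_t-W_tv_{t-1}.$$
By independence, the $j$-th coordinate of the left side has standard deviation at least $a_j\operatorname{sd}(u_j)$. Sum over $j$, using the triangle inequality and column stochasticity. Since $y^{(t-1)}=v_{t-1}-u$, this gives
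$$\sum_ja_j\operatorname{sd}(y_j^{(t-1)})\le\sum_j\operatorname{sd}(v_{j,t})+2\sum_j\operatorname{sd}(v_{j,t-1}). \tag{5}$$

Now write
$$v_{i,0}=v_{i,T}-\sum_{t,j}(W_t-I)_{ij}\,y_j^{(t-1)}.$$
Every state with a nonzero coefficient is known to a single party other than $i$: to $j$ if $j\ne i$, and to an out-neighbor of $i$ otherwise. For safe $\omega$, Lemma 10(a) gives
$$1\le3\varepsilon\Big(\sigma(v_{i,T})+\sum_{t,j}|(W_t-I)_{ij}|\,\sigma(y_j^{(t-1)})\Big).$$

Average first over $x$. This replaces $\sigma$ by $2\,\mathbb E_x\operatorname{sd}$, which does not depend on $i$. Then average over $i$ and $\omega$, using $\sum_i|(W_t-I)_{ij}|=2a_j$ and (5):
$$\frac12\le3\varepsilon\Big(2S_T+4\sum_{t=1}^T(S_t+2S_{t-1})\Big)\le36\,\varepsilon\sum_{t=0}^TS_t.$$
Cauchy–Schwarz and Lemma 11 finish the proof. ∎

### A.8 Proof of Proposition 7

Put each $j\ne i$ in $Q$ independently with probability $\rho/2$. Let $F_{ij}=\sum_tf_{ij,t}$. The coalition knows
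$$Y=v_{i,T}-\frac2\rho\sum_{j\in Q}F_{ij}=v_{i,0}+\sum_{j\ne i}\Big(1-\frac2\rho\mathbf 1_{j\in Q}\Big)F_{ij}.$$

Given $(x,i,\omega)$, the quantity $\partial Y$ is $\pm1$ plus a linear form in i.i.d. centered variables whose law depends only on $\rho$. Its second moment is at least $1$, and its fourth moment is at most $C$ times the square of its second moment. By the Paley–Zygmund inequality, $|\partial Y|\ge1/2$ with probability at least $c$.

With probability $1-o(1)$, the following three events also hold:

- $|Q|\le\rho n$, by the Chernoff bound.
- $D(\omega,Q)\le\varepsilon^2$, by Markov's inequality.
- No two parties are neighbors in more than $30$ iterations. Call this event $\mathcal E$. It fails with probability at most $n^2(2kT/(n-1))^{31}$.

Lemma 10(a) therefore gives $\mathbb E[\mathbf 1_{\mathcal E}\,\sigma(Y)^2]\ge c/\varepsilon^2$.

Averaged over $Q$, the variance of $Y$ is $\operatorname{Var}(v_{i,0})+(2/\rho-1)\sum_j\operatorname{Var}(F_{ij})$. On $\mathcal E$ we have $\operatorname{Var}(F_{ij})\le30\sum_t\operatorname{Var}(f_{ij,t})$. With $\kappa=k/(k+1)^2$, we also have $\sum_{i\ne j}\operatorname{Var}(f_{ij,t})\le4\kappa\sum_j\operatorname{Var}(y_j^{(t-1)})$. Hence
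$$\frac c{\varepsilon^2}\le S_0^2+\frac{C\kappa}n\sum_{t=1}^T\mathbb E\|\tilde y^{(t-1)}\|_2^2, \tag{6}$$
where a tilde denotes centering given $(x,\omega)$.

The columns of $W_t$ are independent of each other and of $\tilde y^{(t-1)}$. The entries of each column have total variance $\kappa(1-k/(n-1))\ge\kappa/2$. Thus
$$\frac\kappa2\,\mathbb E\|\tilde y^{(t-1)}\|_2^2\le\mathbb E\|(W_t-I)\tilde y^{(t-1)}\|_2^2=\mathbb E\|\tilde v_t-\tilde v_{t-1}\|_2^2\le2n(S_t^2+S_{t-1}^2).$$
Substituting into (6) gives $\sum_tS_t^2\ge c/\varepsilon^2$, and Lemma 11 completes the proof. ∎
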